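\documentclass[runningheads]{llncs}

\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\dn}[1]{{#1}^{\downarrow}}
\newcommand{\up}[1]{{#1}^{\uparrow}}
\newcommand{\rise}{\operatorname{rise}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\title{An almost linear time algorithm for minimum downtime tool loading with one loader and for single-disk prefetching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimum downtime tool loading in almost linear time}
\institute{}
\maketitle

\begin{abstract}
The Tool Loading Problem (TLP) asks for the fewest tool switches for a given sequence of jobs. This count measures downtime only if every switch stops the machine. We minimize the downtime itself when one loader, which needs the same time for every switch, may replace idle tools while the machine works. With one tool per job and unit processing times this is the classical problem of integrated prefetching and caching on a single disk, for which the best published bound known to us is cubic. We give a deterministic exact algorithm for arbitrary tool sets and positive integer processing times. Its time complexity is $N^{1+o(1)}$, where $N$ is the total size of the tool sets, provided that all times are polynomially bounded. For times up to $U$ it is $N^{1+\varepsilon}\log^{O(1)}U$ for every fixed $\varepsilon>0$. As a tool, we show that a linear function can be minimized under difference constraints given by implicit Monge matrices, with polynomially bounded integer data, in time almost linear in the number of rows and columns.
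\end{abstract}

\section{Introduction}\label{sec:intro}

A conveyor that packs advertising brochures works through a list of postal codes. Each code (job) calls for its own selection of brochures (tools) from a magazine with $C$ slots. Cherniavskii and Goldengorin \cite{CG} use this application to motivate the Tool Loading Problem (TLP), in which the number of switches is minimized for a given sequence of $n$ jobs. The TLP is solved by the Keep Tool Needed Soonest (KTNS) rule of Tang and Denardo \cite{TD}, which extends Belady's paging rule \cite{Belady}. The pipe construction of \cite{CG} solves it in time $O(Cn)$.

The aim stated in \cite{CG} is to reduce the time for which the conveyor stands still. If a slot that the current job does not use can be refilled while the conveyor runs, this time is no longer proportional to the number of switches. We therefore study the \emph{Minimum Downtime Tool Loading Problem} (MDTLP). Every job has a processing time, one loader performs the switches, each switch takes time $F$, and the total waiting time of the machine is to be minimized.

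\begin{example}\label{ex:1}
Let $C=2$ and $F=3$, and let the magazine initially hold tools $1,2$. Three jobs of length $p\le 3$ need the tool sets $\{1\},\{3\},\{2\}$. KTNS makes one switch: it replaces tool $1$ by tool $3$ after the first job. The downtime is $3$. Alternatively, the loader can start replacing $2$ by $3$ during the first job, and $1$ by $2$ during the second. The downtime is then $2(3-p)$. The second plan is better for $p=2$ and the first for $p=1$. Thus neither switching as rarely as possible nor switching as early as possible is optimal.
\end{example}

With one tool per job and unit processing times, the MDTLP is the single-disk prefetching and caching problem of Cao, Felten, Karlin and Li \cite{CFKL}, who gave approximation algorithms. Albers, Garg and Leonardi \cite{AGL} solved it in polynomial time by linear programming, answering a question of Kimbrel and Karlin \cite{KK}. Albers and Witt \cite{AW} gave a multicommodity flow algorithm. D\"urr and Hurand \cite{DH} reduced the problem to a minimum cost flow and obtained time $O(n^3\log n)$, or $O(n^3)$ if $F=O(n)$. We know of no better published bound. Their network has $\Theta(n^2)$ arcs, so even the almost linear flow algorithms \cite{CKLPPS,BCK} give only $n^{2+o(1)}$. For processing times written in binary we know of no earlier polynomial algorithm.

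We solve the MDTLP exactly in time $N^{1+o(1)}$ when all times are polynomially bounded integers (Theorem~\ref{thm:main}). Here $N\le C(n+1)$ is the total size of the tool sets. In particular, an optimal single-disk prefetching schedule can be found in time $n^{1+o(1)}$ when $F$ is polynomially bounded.

Our starting point is the family of window inequalities of D\"urr and Hurand, which we extend to tool sets. Two parts of the resulting formulation have quadratic size. There is an inequality for every pair of jobs, and the loader can meet each job in up to $n+1$ different phases. We show that, relative to a current solution, each part can be approximated within a constant factor by a much smaller one. Repeating the approximation drives the error to zero.

The repetition is a known device. It is used for shortest paths in \cite{Gabow,KS}, and for sums of submodular functions by Axiotis et al.\ \cite{AKMSV}. The two approximations are, as far as we know, new. The first applies to arbitrary Monge matrices. For example, it detects a negative cycle in a union of complete bipartite graphs with polynomially bounded integer Monge weights, in time almost linear in the total number of their vertices. The closest earlier result is that of Karczmarz \cite{Kar}, who uses Monge structure to detect negative cycles in time sublinear in the number of arcs.

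Section~\ref{sec:form} gives the notation. Section~\ref{sec:alg} states the theorems, presents the algorithm and derives its time complexity. Section~\ref{sec:concl} concludes. The proofs of Theorems~\ref{thm:form}--\ref{thm:corridor} are in the Appendix.

\section{Problem formulation}\label{sec:form}

Jobs $1,\dots,n$ are processed in this order and without interruption. Job $j$ needs a nonempty tool set $T_j$ with $|T_j|\le C$ and has a positive integer processing time $p_j$. Put $P_j=p_1+\dots+p_j$. At time $0$ the magazine holds a given set $T_0$. We regard $T_0$ as the tool set of a job $0$ that ends at time $0$. We may assume that $C$ is at most the number of tools and, after adding dummy tools, that $|T_0|=C$.

A \emph{switch} replaces the tool in one slot. It lasts $F$ time units, where $F$ is a positive integer, and the slot is unusable during this time. Switches do not overlap in time. Every tool of $T_j$ must be in a usable slot throughout job $j$. The \emph{downtime} is the completion time of job $n$ minus $P_n$. The MDTLP asks for a schedule of minimum downtime. We write
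\[
N=\sum_{j=0}^n|T_j|,\qquad U=\max\{2,F,p_1,\dots,p_n\},\qquad t^+=\max\{t,0\}.
\]

Let $D(x,y)=|T_x\cup\dots\cup T_y|$. Following \cite{CG}, a \emph{pipe} $\pi^t_{s,e}$ is a pair $s<e$ of consecutive uses of a tool $t$. We count all pipes, whether or not the tool is kept between the two uses. Then
\begin{equation}\label{eq:pipes}
D(x,y)=\sum_{j=x}^{y}|T_j|-\bigl|\{\pi^t_{s,e}: x\le s,\ e\le y\}\bigr|.
\end{equation}
A matrix $c$ is \emph{Monge} if $c(i,j)+c(i',j')\le c(i,j')+c(i',j)$ whenever $i\le i'$ and $j\le j'$. The indicator of $x\le s,\ e\le y$ is Monge in $(x,y)$. Hence $C-D(x,y)$ is Monge on every rectangle of pairs with $x<y$.

\subsubsection*{Programs.}
A \emph{program} is a sum of \emph{terms} in integer variables, which is to be minimized. A constraint is a term with value $0$ where it holds and $+\infty$ elsewhere. A \emph{simple term} is an affine function or a difference constraint $x_u-x_v\le c$ with integer $c$. A \emph{Monge block} is the constraint
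\[
x_{u_i}-x_{v_j}\le c(i,j)\qquad\text{for all } 1\le i\le a,\ 1\le j\le b,
\]
where $c$ is an integer Monge matrix accessed by queries. The \emph{size} of a term is the number of its variables. So a block has size $a+b$, although it contains $ab$ inequalities. The size of a program is the total size of its terms.

A \emph{minorant} of a term is an affine function of its variables that nowhere exceeds it. A \emph{certificate} consists of one minorant for each term, such that their sum is a constant. This constant is the \emph{value} of the certificate, and it is a lower bound on the minimum.

A function is \emph{expressed} by some terms if it is the minimum of their sum over auxiliary variables that occur nowhere else. For example, $c\,(x-y)^+$ with $c\ge0$ is expressed by $c\,(t-y)$, $t\ge x$ and $t\ge y$. In a certificate the auxiliary variables must cancel. Therefore the minorants of these terms add up to a minorant of the expressed function.

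\subsubsection*{Corridors.}
Fix a \emph{period} $K\ge1$ and call the integers \emph{heights}. A function $\Phi$ of a height is \emph{quasi-periodic} if $\Phi(z+K)-\Phi(z)$ is constant. A \emph{corridor} consists of a nondecreasing quasi-periodic function $\Lambda$ and a sequence of $r\ge1$ \emph{sites}. Its \emph{width} is $\Lambda(K)-\Lambda(0)$. Site $i$ is either \emph{lower} or \emph{upper}. It has an integer offset $\rho_i$ and an integer variable $k_i$, and its height is $h_i=Kk_i+\rho_i$.

A \emph{walk} from $z$ to $z'$ is a sequence of heights $z=w_0,w_1,\dots,w_{r+1}=z'$ with $w_i\ge h_i$ at lower sites and $w_i\le h_i$ at upper sites. Its cost is
\[
\sum_{i=0}^r\ell(w_i,w_{i+1}),\qquad\text{where }\ \ell(s,t)=(\Lambda(t)-\Lambda(s))^+ .
\]
Note that $\ell$ satisfies the triangle inequality. Let $\sigma(z,z',k)$ be the least cost of a walk. We identify the corridor with the function $\sigma$.

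To use $\sigma$ as a term, we represent a height $z$ by its \emph{code}, the $K$ variables $z^\theta=\lfloor (z-\theta)/K\rfloor$ for $0\le\theta<K$. The codes are exactly the integer solutions of $z^0\ge z^1\ge\dots\ge z^{K-1}\ge z^0-1$, and these constraints accompany every height variable. The affine functions of the code are exactly the quasi-periodic functions of $z$. The inequality $s\le t$ is equivalent to $s^\theta\le t^\theta$ for all $\theta$. For a nondecreasing quasi-periodic $\Phi$ we have
\begin{equation}\label{eq:ramp}
(\Phi(t)-\Phi(s))^+=\sum_{\theta=0}^{K-1}\bigl(\Phi(\theta)-\Phi(\theta-1)\bigr)\,(t^\theta-s^\theta)^+ .
\end{equation}
So a corridor is expressed by simple terms of total size $O(Kr)$. This is too large for us unless $K$ or $r$ is small.

\section{Corridor refinement policy}\label{sec:alg}

For a schedule, let $A_x$ be the number of switches started before job $x$ ends. Let $E_y$ be the number of switches finished when job $y$ starts. These numbers satisfy
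\begin{align}
A_{j-1}\le A_j,\quad E_j&\le A_j &&(1\le j\le n),\label{eq:mono}\\
A_x-E_y&\le C-D(x,y) &&(0\le x<y\le n).\label{eq:window}
\end{align}
For any integer vector $(A,E)$, consider the real sequences $u_0,v_1,u_1,\dots,v_n,u_n$ with
\begin{equation}\label{eq:bounds}
u_x\le FA_x-P_x,\qquad v_y\ge FE_y-P_{y-1}.
\end{equation}
Let $\rise(A,E)$ be the least possible sum of the upward steps of such a sequence. Theorem~\ref{thm:form} says that the counts $(A,E)$ are all we need to find. The inequalities \eqref{eq:window}, and the idea of choosing the tools greedily afterwards, come from \cite{DH}.

\begin{theorem}\label{thm:form}
The minimum downtime equals the minimum of $\rise(A,E)$ over the integer solutions of \eqref{eq:mono} and \eqref{eq:window}. From any such solution, a schedule with downtime $\rise(A,E)$ can be built with $O(N\log N)$ arithmetic operations.
\end{theorem}

\begin{example}\label{ex:2}
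Take Example~\ref{ex:1} with $p=2$, and let $A_0=E_1=0$. The windows $(0,2)$ and $(1,3)$ give $E_2\ge1$ and $E_3\ge A_1+1$. The KTNS plan has $A_1=0$ and $E_2=E_3=1$. Then $u_1\le-2$ and $v_2\ge1$, which forces a rise of $3$. The second plan has $A_1=E_2=1$ and $A_2=E_3=A_3=2$. The sequence $0,0,0,1,1,2,0$ satisfies \eqref{eq:bounds} and rises by $2$.
\end{example}

Theorem~\ref{thm:form} gives a program $\PP_0$ of size $O(n\log n)$. The constraints \eqref{eq:mono} are simple terms. Recursive halving of $\{0,\dots,n\}$ splits the pairs $x<y$ into rectangles of total side length $O(n\log n)$. On each rectangle, \eqref{eq:window} is a Monge block. By \eqref{eq:pipes}, an entry can be found by orthogonal range counting in time $O(\log^2N)$, after $O(N\log N)$ preprocessing.

For the objective, let $\Lambda$ list in increasing order all integers congruent to some $-P_j$ modulo $F$. Then \eqref{eq:bounds} defines a corridor of width $F$ with $2n+1$ sites and period at most $n+1$. Its minimum over the two ends is $\rise(A,E)$, because some optimal sequence uses only the values of the bounds (Lemma~\ref{lem:lazy}).

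The next theorem deals with the Monge blocks.

\begin{theorem}\label{thm:monge}
Let a program of size $S$ consist of simple terms and Monge blocks, with integer data of absolute value at most $V\ge2$. A deterministic algorithm decides whether its constraints can be satisfied. If the minimum is finite, it returns a minimizer and a certificate whose value is the minimum. It makes $S\log^{O(1)}(SV)$ matrix queries and takes time $S^{1+o(1)}\log^{O(1)}V$.
\end{theorem}

Theorem~\ref{thm:corridor} deals with the corridor. Given a minorant, we can reduce the period to a multiple of the number of sites and still keep a quarter of what the minorant misses.

\begin{theorem}\label{thm:corridor}
Let $\sigma$ be a corridor with $r$ sites and period $K$, and let $\lambda$ be a minorant of $\sigma$. With $O(K+r\log r)$ arithmetic operations one can construct a function $\sigma'$ such that
\[
\lambda+\tfrac14(\sigma-\lambda)\ \le\ \sigma'\ \le\ \sigma .
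\]
It is expressed by simple terms of total size $O(K+r)$ and one corridor. This corridor has $r$ sites, period at most $4r$, and width at most that of $\sigma$.
\end{theorem}

Fix an integer $d_0$ with $1\le d_0\le\log_2N$, and put $r_0=2n+1$ and $q=\lceil r_0^{1/d_0}\rceil$. Consider programs that have a finite minimum and consist of simple terms, Monge blocks and corridors of width at most $F$ with $r_0$ sites in total. Such a program has \emph{level} $d$ if each corridor has at most $q^d$ sites and period at most four times its number of sites. Thus $\PP_0$ has level $d_0$.

A corridor can be cut into consecutive \emph{pieces} of the same period, with a new height variable at each cut. By the triangle inequality, the pieces express the corridor.

We also need a crude substitute for a piece with $r$ sites and width $L$. Every code satisfies $w^0-1\le w^\theta\le w^0$. So by \eqref{eq:ramp} the cost of a walk differs by at most $L(r+1)$ from $L\sum_i(w^0_{i+1}-w^0_i)^+$. The \emph{crude version} of the piece is the minimum of this sum over all walks, minus $L(r+1)$. It needs only the single variable $w_i^0$ at each site, so it is expressed by simple terms of size $O(K+r)$. It lies between $\sigma-4Fr$ and $\sigma$.

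\begin{algorithm}[ht]
\DontPrintSemicolon
\If{$d=0$}{
  express all corridors by simple terms\;
  \Return the minimizer and the certificate given by Theorem~\ref{thm:monge}\;
}
cut each corridor of $\PP$ into at most $q$ pieces with at most $q^{d-1}$ sites each\;
$\Gamma:=$ the certificate given by Theorem~\ref{thm:monge} when all pieces are replaced by their crude versions\;
\For{$i=0,1,\dots,\lceil\log_{4/3}(96Fr_0/\eta)\rceil$}{
  $\Gamma_{old}:=\Gamma$\;
  form $\PP'$ from $\PP$ by applying Theorem~\ref{thm:corridor} to each piece and its minorant in $\Gamma$\;
  $(x,\Gamma):=\textit{Refine}(\PP',d-1,\eta/24)$\;
}
\Return $(x,\Gamma_{old})$\;
\caption{\textit{Refine}$(\PP,d,\eta)$}\label{alg:refine}
\end{algorithm}

We claim that, for a program $\PP$ of level $d$, Algorithm~\ref{alg:refine} returns a point $x$ and a certificate of value at least $\PP(x)-\eta$. The proof is by induction on $d$. The case $d=0$ is Theorem~\ref{thm:monge}, applied after clearing the denominators of the affine terms.

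Let $d\ge1$ and $\eta'=\eta/24$. Every substitute for a piece lies below that piece, so each $\Gamma$ is also a certificate for $\PP$. Let $c$ be the value of the current $\Gamma$, and call $\min\PP-c$ the \emph{gap}. Initially the gap is at most $4Fr_0$. Sum the inequalities of Theorem~\ref{thm:corridor} over the pieces, and use that every other term is at least its minorant. This gives
\begin{equation}\label{eq:sandwich}
\tfrac14(\PP-c)\ \le\ \PP'-c\ \le\ \PP-c .
\end{equation}
In particular $\PP'$ has a finite minimum, and it has level $d-1$. By induction the next certificate has value at least $\min\PP'-\eta'$. So by \eqref{eq:sandwich} the next gap is at most $\frac34$ of the current gap plus $\eta'$. At the start of the last iteration the gap is therefore at most $5\eta'$. The point found in that iteration satisfies
\[
\PP(x)-c\ \le\ 4(\PP'(x)-c)\ \le\ 4(\min\PP+\eta'-c)\ \le\ 24\eta'=\eta .
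\]
This proves the claim. The finite values of $\PP_0$ are integers, so \textit{Refine}$(\PP_0,d_0,\frac12)$ returns an exact minimizer.

We now bound the time. A corridor with $r$ sites is cut into at most $q$ pieces of period at most $4r$. So each level of the recursion adds $O(qr_0)$ to the size, and at level $0$ every corridor has constant size. Hence all programs have size $O(n\log n+d_0qn)$. Each loop has $O(\log(NU))$ iterations, so there are $(\log NU)^{O(d_0)}$ calls in total.

The constants in the constraints remain integers of absolute value $O(NU)$. All other data are dyadic rationals. The construction of Theorem~\ref{thm:corridor} only adds, compares, halves, and multiplies by integers of size $O(NU)$. A certificate from Theorem~\ref{thm:monge} is a sum of constraints weighted by a flow. This flow has the same denominator as the objective, and on each arc it is at most the $\ell_1$ norm of the objective. So each call lengthens the data by $\log^{O(1)}(NU)$ bits, and all numbers have $(\log NU)^{O(d_0)}$ bits. Theorems~\ref{thm:form} and~\ref{thm:monge} now give our main result.

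\begin{theorem}\label{thm:main}
For every integer $d_0$ with $1\le d_0\le\log_2N$, the MDTLP (one loader, a common switching time, positive integer times at most $U$) can be solved exactly and deterministically in time $N^{1+1/d_0+o(1)}(\log NU)^{O(d_0)}$. In particular, it can be solved in time
\begin{enumerate}
\item $N^{1+o(1)}$ if $U\le N^{O(1)}$;
\item $N^{1+\varepsilon}\log^{O(1)}U$ for every fixed $\varepsilon>0$ and arbitrary $U$.
\end{enumerate}
\end{theorem}

For the two statements take $d_0=\lceil\sqrt{\log_2N}\,\rceil$ and $d_0=\lceil2/\varepsilon\rceil$, respectively.

\begin{remark}
In \cite{CG} the initial magazine may be chosen freely. In that case let $T_0$ consist of the first $C$ distinct tools requested. Then $D(0,y)=\max\{C,D(1,y)\}$ is as small as possible for every $y$, so this choice is optimal by Theorem~\ref{thm:form}.
\end{remark}

\section{Conclusions}\label{sec:concl}

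With one loader, a common switching time and polynomially bounded integer times, downtime can be minimized in almost linear time, just as the number of switches can. The same bound follows for single-disk prefetching and caching. The corresponding problem with parallel disks is NP-hard \cite{AmW}. Our algorithm relies on an almost linear time flow algorithm. We have not implemented it and make no claim about its practical speed. It would be interesting to find a direct combinatorial algorithm with a comparable bound, and to find further uses of Theorem~\ref{thm:monge}.

\appendix
\section{Appendix}

\subsection{Proof of Theorem 1}

The \emph{lazy walk} from $z$ moves only when it must. It starts at $z_0=z$, and it has $z_i=\max\{z_{i-1},h_i\}$ at a lower site and $z_i=\min\{z_{i-1},h_i\}$ at an upper site.

\begin{lemma}\label{lem:lazy}
The lazy walk from $z$, followed by a step to $z'$, is a cheapest walk from $z$ to $z'$. This also holds for real heights with $\ell(s,t)=(t-s)^+$.
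\end{lemma}

\begin{proof}
Let $c_i$ and $c_i^*$ be the costs of a walk $w$ and of the lazy walk up to site $i$. We show by induction that $c_i\ge c_i^*+\ell(z_i,w_i)$. The hypothesis for $i-1$ and the triangle inequality give $c_i\ge c^*_{i-1}+\ell(z_{i-1},w_i)$. Since $w_i$ obeys site $i$, the height $z_i$ lies between $z_{i-1}$ and $w_i$. Hence $\ell(z_{i-1},w_i)=\ell(z_{i-1},z_i)+\ell(z_i,w_i)$, which completes the induction. Apply the triangle inequality once more for the last step. \qed
\end{proof}

Suppose that the start times of the jobs are fixed. An \emph{offer} is a time interval of length $F$ in which the loader may perform a switch. The \emph{current job} of an offer is the first job that is unfinished when the offer starts.

Order the requests $(j,t)$, $t\in T_j$, lexicographically. At the start of an offer with current job $x$, order the tools by their first request with $j\ge x$. Tools that are not requested again come last. We use the following KTNS rule. If the first missing tool is requested again and precedes the last tool of the magazine, it replaces that tool. Otherwise the offer is skipped. A tool counts as being in the magazine from the start of its switch, and it is \emph{ready} from the end of that switch.

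\begin{lemma}\label{lem:ktns}
Let the offers be disjoint. Suppose that for all $0\le x<y\le n$ at least $D(x,y)-C$ offers lie between the end of job $x$ and the start of job $y$. Then the KTNS rule gives a feasible schedule with at most $N$ switches.
\end{lemma}

\begin{proof}
A tool is removed only when at least $C$ tools precede it. So no tool of the current job is removed, and it suffices to show that every $t\in T_y$ is ready when job $y$ starts. Suppose that this fails for $(y,t)$. Consider only the offers that start before job $y$ does.

Call a tool \emph{urgent} if its next request is at most $(y,t)$. The tool $t$ is always urgent, and a tool that stops being urgent never becomes urgent again. Call an offer \emph{critical} if at its start all tools of the magazine are urgent and some urgent tool is missing. Only a critical offer can remove an urgent tool.

Let $x$ be the current job of the last critical offer, and let $M$ be the magazine after that offer. Then $D(x,y)>C$, and so $x<y$. If there is no critical offer, let $x=0$ and $M=T_0$. In both cases $M\subseteq T_x\cup\dots\cup T_y$, and no urgent tool is removed later. Let $b$ be the number of offers between the end of job $x$ and the start of job $y$.

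Suppose that $t\in M$. Since $t$ is not ready, the last critical offer loads it and is still running when job $y$ starts. Then $b=0<D(x,y)-C$, a contradiction.

So $t\notin M$. The tool $t$ is missing throughout each of the $b$ offers, since otherwise it would be ready. These offers are not critical, so each of them loads an urgent tool other than $t$. The loaded tools are distinct and lie outside $M$, because a removed tool is never urgent again. Hence $D(x,y)\ge C+b+1$, again a contradiction.

Finally, fewer than $C$ tools precede a tool when it is loaded, and this number cannot grow until its next request is served. So it stays until then, and different switches serve different requests. \qed
\end{proof}

We can now prove Theorem 1.

\begin{proof}
Take a feasible schedule and its counts $(A,E)$. Clearly \eqref{eq:mono} holds. Let $x<y$. Every tool of $T_x\cup\dots\cup T_y$ is either in the magazine just before job $x$ ends, or is loaded by one of the switches numbered $A_x+1,\dots,E_y$. This gives \eqref{eq:window} if $E_y\ge A_x$. Otherwise $E_y=A_x-1$, and one switch runs from before the end of job $x$ until after the start of job $y$. All the tools then lie in the other $C-1$ slots, and \eqref{eq:window} holds again.

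Let the \emph{lead} be the time that the loader has worked so far minus the time that the machine has worked so far. Its values $u_x$ at the ends and $v_y$ at the starts of the jobs satisfy \eqref{eq:bounds}. The lead increases only while the machine waits, and at rate at most $1$. So the downtime is at least $\rise(A,E)$.

Conversely, let $(A,E)$ satisfy \eqref{eq:mono} and \eqref{eq:window}. Adding a constant to all its entries changes nothing, so let $A_0=0$. Run a counter $W$ from $0$. It grows at rate $1$ whenever $W<FA_x$, where $x$ is the first unfinished job. Start job $y$ as soon as job $y-1$ has ended and $W\ge FE_y$. This moment comes because $E_y\le A_y$. Make an offer whenever $W$ leaves a multiple of $F$. The offers are disjoint, and the counter does not pause during an offer.

The offers numbered $A_x+1,\dots,E_y$ lie between the end of job $x$ and the start of job $y$. So Lemma~\ref{lem:ktns} applies. The counter minus the machine's working time takes the values
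\[
u_0=0,\qquad v_y=\max\{u_{y-1},FE_y-P_{y-1}\},\qquad u_y=\min\{v_y,FA_y-P_y\},
\]
and the machine waits for $v_y-u_{y-1}$ before job $y$. This is the lazy walk from $0$. Every sequence satisfying \eqref{eq:bounds} has $u_0\le0$, so it can be started from $0$ at no cost. By Lemma~\ref{lem:lazy} the downtime equals $\rise(A,E)$.

The offers with the same current job follow each other without a pause, and their times are found with $O(1)$ operations. Once one of them is skipped, so are the rest. Thus only $O(N)$ offers need to be examined. Two priority queues implement the rule with $O(N\log N)$ operations. \qed
\end{proof}

\subsection{Proof of Theorem 2}

We use two published results.
\begin{enumerate}
\item The row minima of an $a\times b$ Monge matrix can be found with $O(a+b)$ queries and operations \cite{SMAWK}.
\item Consider a network with $m$ arcs whose integer demands, capacities and costs are at most $V$ in absolute value. An exact integral minimum cost flow can be found deterministically in time $m^{1+o(1)}\log^2V$ \cite[Theorem 1.1]{BCK}.
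\end{enumerate}
We view a constraint $\Delta_u-\Delta_v\le c$ as an arc from $u$ to $v$ of length $c$. The problem of minimizing $\omega\cdot\Delta$ under such constraints is dual to a minimum cost flow problem with demands $\omega$. If the minimum is finite, capacities $\|\omega\|_1$ do not change the optimal cost.

An optimal integer $\Delta$ is obtained from an optimal flow as follows. Add the reverses of the arcs that carry flow, with negated lengths. Join all vertices to a new sink by arcs of length $0$. By complementary slackness, the distances to the sink form an optimal $\Delta$. To find them, send one unit from every vertex to the sink at minimum cost. Every arc used by this second flow lies on a shortest path to the sink, so a graph search along these arcs gives the distances.

\begin{lemma}\label{lem:sparse}
Let $R$ be an $a\times b$ Monge matrix with integer entries in $[0,V]$. With $(a+b)\log^{O(1)}((a+b)V)$ queries and operations one can build an acyclic graph with nonnegative integer lengths and the following properties. The rows have no incoming arcs, the columns have no outgoing arcs, and the distance $\widetilde R(i,j)$ from row $i$ to column $j$ satisfies
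\[
\tfrac12R(i,j)\le\widetilde R(i,j)\le 2R(i,j).
\]
\end{lemma}

\begin{proof}
Let $\theta$ range over $0,1,2,4,\dots,2^{\lceil\log_2V\rceil}$. Let $\alpha(i)$ be the first column $j$ with $R(i,j)\le\theta$. Let $\beta(j)$ be the first row $i$ with $R(i,j)\le\theta$. These are $\infty$ if there is no such entry. Call $(i,j)$ a \emph{$\theta$-pair} if $\alpha(i)\le j$ and $\beta(j)\le i$. Every entry that is at most $\theta$ is a $\theta$-pair. Conversely, for a $\theta$-pair, nonnegativity and the Monge inequality give
\[
R(i,j)\le R(\beta(j),\alpha(i))+R(i,j)\le R(\beta(j),j)+R(i,\alpha(i))\le2\theta .
\]
So the least $\theta$ for which $(i,j)$ is a $\theta$-pair lies between $R(i,j)/2$ and $2R(i,j)$. It remains to connect, for each $\theta$, exactly the $\theta$-pairs by paths of length $\theta$.

To compute $\alpha$, find the row minima over the left half of the columns. Recurse on the left half with the rows whose minimum is at most $\theta$, and on the right half with the other rows. Each level of this recursion costs $O(a+b)$. Compute $\beta$ in the same way.

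Build a balanced binary tree on the columns. For each node of the tree, create a directed path with one new vertex for each column of the node, in order of decreasing $\beta$. Join each new vertex to its column. All these arcs have length $0$. For row $i$, split the range $[\alpha(i),b]$ into $O(\log b)$ nodes of the tree. In each of their paths, join $i$ by an arc of length $\theta$ to the first vertex whose column $j$ has $\beta(j)\le i$, if there is one. \qed
\end{proof}

We can now prove Theorem 2.

\begin{proof}
Let $\omega\cdot x$ be the linear part of the objective. Suppose first that the minimum is finite and that a feasible integer point $x$ is known, with entries of $\log^{O(1)}(SV)$ bits. The \emph{slack} of a constraint $x_u-x_v\le c$ is $R=c-x_u+x_v\ge0$. The slacks of a block form a nonnegative Monge matrix.

Form a sparse system in variables $\Delta$. Each simple constraint gives $\Delta_u-\Delta_v\le2R$, and each block gives the graph of Lemma~\ref{lem:sparse} for its slacks. After the new vertices are eliminated, this graph imposes exactly $\Delta_{u_i}-\Delta_{v_j}\le\widetilde R(i,j)$.

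Since $\widetilde R\le2R$, the real point $x+\Delta/2$ is feasible for every solution $\Delta$. Hence the sparse problem is bounded, and we compute an integer $\Delta$ minimizing $\omega\cdot\Delta$. Let $x^*$ be a minimizer of the program. Since $R/2\le\widetilde R$, the vector $(x^*-x)/2$ extends to a solution of the sparse system. Therefore
\begin{equation}\label{eq:progress}
\omega\cdot\Delta/2\ \le\ \tfrac14\,\omega\cdot(x^*-x).
\end{equation}
The constraints have integer constants, so $x+\lfloor\Delta/2\rfloor$ and $x+\lceil\Delta/2\rceil$ are both feasible. Their average is $x+\Delta/2$. Replace $x$ by the better of the two. By \eqref{eq:progress}, the nonnegative integer $\omega\cdot(x-x^*)$ falls to at most $\frac34$ of its value.

Some minimizer consists of shortest path distances and so has entries of absolute value at most $SV$. Hence after $\log^{O(1)}(SV)$ rounds we find $\omega\cdot\Delta=0$, and then $x$ is optimal by \eqref{eq:progress}. Each $\Delta$ also consists of distances, so a round multiplies the size of the entries by at most a constant times the number of vertices. Thus all numbers have $\log^{O(1)}(SV)$ bits, and each sparse system has $S\log^{O(1)}(SV)$ arcs. This gives the stated bounds.

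In the last round the optimal flow has cost $0$. So it uses only simple constraints of slack $0$, and paths from a row $i$ to a column $j$ with $\widetilde R(i,j)=0$ and hence $R(i,j)=0$. For each term, add up the functions $\xi\mapsto\xi_u-\xi_v-c$ of its inequalities, weighted by the flow. The result is a minorant of the term. As $c=x_u-x_v$ on these inequalities, the minorant of a block can be computed from $x$ and the total flow at each row and column. By flow conservation, these minorants and the objective add up to a constant. Evaluating at $x$ shows that this constant is the minimum.

It remains to find a feasible point. Replace each variable $x_v$ by two variables $x'_v$ and $x''_v$. Replace each inequality $x_u-x_v\le c$ by $x'_u-x''_v\le c$, add the constraints $x'_v\le x''_v$, and minimize $\sum_v(x''_v-x'_v)$. The point $x'=0$, $x''=V$ is feasible, so the method above applies. The minimum is $0$ exactly when the original constraints can be satisfied, and then $x'$ satisfies them. \qed
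\end{proof}

\subsection{Proof of Theorem 3}

Write $\lambda(z,z',k)=H'(z')-H(z)+g\cdot k$, where $H$ and $H'$ are quasi-periodic. We have $\sigma(s,z',k)\le\ell(s,z)+\sigma(z,z',k)$. So $\lambda$ remains a minorant when $H(z)$ is replaced by $\inf_s\{H(s)+\ell(s,z)\}$. In particular this infimum is finite. Hence the increment of $H$ over a period lies between $0$ and the width, and it suffices to take $|s-z|\le K$. Two sweeps compute the new $H$ with $O(K)$ operations. In the same way, replace $H'(z')$ by $\max_s\{H'(s)-\ell(z',s)\}$.

These changes can only increase $\lambda$, so it suffices to prove the theorem for the new $\lambda$. Now $H$, $H'$, $\Lambda-H$ and $\Lambda-H'$ are nondecreasing. Put
\begin{gather*}
B=\sigma-\lambda,\qquad G=H-H',\\
\delta(s,t)=\ell(s,t)+H(s)-H(t),\qquad \delta'(s,t)=\ell(s,t)+H'(s)-H'(t).
\end{gather*}
The functions $B$, $\delta$ and $\delta'$ are nonnegative. Both $\delta$ and $\delta'$ are additive along monotone sequences of heights, and
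\begin{equation}\label{eq:dd}
\delta(s,t)=\delta'(s,t)+G(s)-G(t).
\end{equation}
We record four facts.
\begin{enumerate}
\item[(a)] $B$ is submodular in $(z,z',k)$. Indeed, the pointwise minimum and maximum of two walks are walks for the minimum and maximum of their data, and $\ell$ is submodular.
\item[(b)] $B$ is unchanged when $K$ is added to $z$ and $z'$ and $1$ is added to every $k_i$. This shift preserves $\sigma$ and changes $\lambda$ by a constant, which must be $0$ because $B\ge0$.
\item[(c)] $g_i\ge0$ at lower sites and $g_i\le0$ at upper sites. Otherwise relaxing site $i$ without limit would make $B$ negative.
\item[(d)] There is a symmetry between the two ends. Reverse the order of the sites, exchange $z$ and $z'$, and replace $(H,H')$ by $(\Lambda-H',\Lambda-H)$. Since $\ell(s,t)=\ell(t,s)+\Lambda(t)-\Lambda(s)$, this preserves $B$ and $G$ and exchanges $\delta(s,t)$ with $\delta'(t,s)$.
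\end{enumerate}

\subsubsection*{The coarse corridor.}
Mark every height that is congruent to some $\rho_i$ modulo $K$. In each closed interval between two consecutive such heights, also mark a minimizer of $G$, making the same choice in every period. There are at most $2r$ marked heights per period. A \emph{cell} is an interval $I=[\gamma,\gamma^+]$ between consecutive marked heights. The minimum of $G$ on a cell is attained at one of its ends, which we call $\gamma^*$. Put
\[
e_I=\min\{\delta(\gamma,\gamma^+),\delta'(\gamma,\gamma^+)\},\qquad
f_I=\min\{\delta(\gamma^+,\gamma),\delta'(\gamma^+,\gamma)\}.
\]

The \emph{coarse heights} are the marked heights together with one new height $\nu_I$ inside each cell. We extend $\Lambda$, $H$ and $H'$ to $\nu_I$ as follows. Across the part of the cell between $\gamma^*$ and $\nu_I$, read upwards, $\Lambda$ increases by $(e_I+f_I)/2$, and $H$ and $H'$ both increase by $f_I/2$. Then on each of the two parts of the cell, $H$ and $H'$ increase by at least $f_I/2$, and $\Lambda-H$ and $\Lambda-H'$ increase by at least $e_I/2$. Hence
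\begin{equation}\label{eq:nu}
G(\nu_I)=\min_IG,\qquad \delta(\nu_I,\gamma^+)\ge e_I/2,\qquad \delta(\nu_I,\gamma)\ge f_I/2 .
\end{equation}
Number the coarse heights consecutively. With the same sites they form a corridor $\widehat\sigma$ of the same width and of period at most $4r$. Put
\[
\widehat B(a,b,k)=\widehat\sigma(a,b,k)+H(a)-H'(b)-g\cdot k .
\]
A lazy walk from a marked height visits only marked heights. So by Lemma~\ref{lem:lazy}, $\widehat B=B$ when both ends are marked.

Let $\dn z$ and $\up z$ be the nearest marked heights with $\dn z\le z\le\up z$. For coarse heights $a\in[\dn z,\up z]$ and $b\in[\dn{z'},\up{z'}]$ define
\begin{align*}
\chi(z,a)&=\begin{cases}\delta(z,a)&\text{if $a$ is marked,}\\ \frac12(G(z)-G(a))&\text{otherwise,}\end{cases}\\
\chi'(b,z')&=\begin{cases}\delta'(b,z')&\text{if $b$ is marked,}\\ \frac12(G(z')-G(b))&\text{otherwise.}\end{cases}
\end{align*}
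Both functions are nonnegative by \eqref{eq:nu}. With the minimum taken over such $a$ and $b$, let
\[
B^\flat(z,z',k)=\min_{a,b}\ \bigl\{\chi(z,a)+\widehat B(a,b,k)+\chi'(b,z')\bigr\}.
\]

Given $k$, a site \emph{blocks} the cell $[\gamma,\gamma^+]$ if it is a lower site with $h_i\ge\gamma^+$ or an upper site with $h_i\le\gamma$. The heights of all sites are marked, so a site that does not block a cell admits every height in it. A cell is \emph{free} if no site blocks it. If $z$ or $z'$ lies in a free cell, then $\sigma(z,z',k)=\ell(z,z')$. Call $(z,z',k)$ \emph{exceptional} if $z$ and $z'$ lie in the interior of the same free cell.

\begin{lemma}\label{lem:exit}
If $(z,z',k)$ is not exceptional, there are $s\in\{\dn z,\up z\}$ and $s'\in\{\dn{z'},\up{z'}\}$ such that
\[
B(a,b,k)=\delta(a,s)+B(s,s',k)+\delta'(s',b)
\]
for all heights $a\in[\dn z,\up z]$ and $b\in[\dn{z'},\up{z'}]$. The same formula gives $\widehat B(a,b,k)$ for the coarse heights in these ranges.
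\end{lemma}

\begin{proof}
We first choose $s$ so that $\sigma(a,b,k)=\ell(a,s)+\sigma(s,b,k)$ for all $a$ and $b$ in these ranges. The inequality $\le$ holds for every $s$. If $z$ is marked, then $a=z$ and we take $s=z$. Otherwise let $I=[\gamma,\gamma^+]$ be the cell of $z$.

If some site blocks $I$, consider the first one. Take $s=\gamma^+$ if it is a lower site and $s=\gamma$ if it is an upper site. Let $w_i$ be the position of a walk from $a$ at this site. Then $s$ lies between $a$ and $w_i$, so the walk has so far paid at least $\ell(a,s)+\ell(s,w_i)$. A walk from $s$ can stay at $s$ until this site and pay only $\ell(s,w_i)$. This proves the inequality $\ge$.

If $I$ is free, then $z'$ is not in its interior. Take for $s$ the end of $I$ on the side of $z'$. It lies between $a$ and $b$, and the identity reads $\ell(a,b)=\ell(a,s)+\ell(s,b)$.

Now argue in the same way at the other end, for walks from the marked height $s$, using the last blocking site. This gives $s'$ with $\sigma(s,b,k)=\sigma(s,s',k)+\ell(s',b)$. Subtracting $\lambda$ gives the formula. The argument applies to $\widehat\sigma$ with the same $s$ and $s'$. \qed
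\end{proof}

\begin{lemma}\label{lem:flat}
We have $0\le B^\flat\le B$ everywhere. At a point that is not exceptional, $B\le2B^\flat$. At an exceptional point, $2B^\flat(z,z',k)=B(z,z,k)+B(z',z',k)$.
\end{lemma}

\begin{proof}
Suppose that the point is not exceptional. By Lemma~\ref{lem:exit}, the choice $a=s$, $b=s'$ gives $B^\flat\le B$. By the same lemma and the symmetry (d), the bound $B\le2B^\flat$ follows once we show that
\[
\chi(z,a)+\delta(a,s)\ge\tfrac12\delta(z,s)
\]
for every admissible $a$. For marked $a$ this follows from the triangle inequality. Let $a=\nu_I$. By \eqref{eq:nu} and additivity,
\[
2\delta(\nu_I,s)\ge\min\{\delta(z,s),\delta'(z,s)\}.
\]
By \eqref{eq:nu} and \eqref{eq:dd},
\[
2\chi(z,\nu_I)\ge(G(z)-G(s))^+=(\delta(z,s)-\delta'(z,s))^+ .
\]
The two right-hand sides add up to $\delta(z,s)$, as required.

Now suppose that the point is exceptional, with cell $I$. For all admissible $a$ and $b$, \eqref{eq:dd} gives $\chi(z,a)\ge\frac12(G(z)-G(a))$ and $\chi'(b,z')\ge\frac12(G(z')-G(b))$. Since $I$ is free,
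\begin{equation}\label{eq:free}
\widehat B(a,b,k)=\tfrac12\bigl(\delta(a,b)+\delta'(a,b)\bigr)+\tfrac12\bigl(G(a)+G(b)\bigr)-g\cdot k .
\end{equation}
Hence $B^\flat\ge\frac12(G(z)+G(z'))-g\cdot k$, and the choice $a=b=\nu_I$ gives equality. Formula \eqref{eq:free} also holds for $B$ and the original heights in $I$. It shows that $B^\flat\le B$ and that $2B^\flat=B(z,z,k)+B(z',z',k)\ge0$. \qed
\end{proof}

\subsubsection*{The exceptional points.}
The coarse corridor misses the cost of moving inside a free cell. We recover this cost by a function of $z$ and $z'$ alone.

For a cell $I=[\gamma,\gamma^+]$, let $k^I$ put every lower site as high as possible and every upper site as low as possible while keeping $I$ free. The vector $k^I$ is nondecreasing as $I$ moves upwards. Define functions $\Phi$ and $\Phi'$, up to additive constants, by requiring for every cell $I$ and every $t\in I$ that
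\begin{align*}
\Phi(t)-\Phi(\gamma)&=\bigl(\delta(\gamma,t)-B(\gamma,\gamma,k^I)\bigr)^+,\\
\Phi'(t)-\Phi'(\gamma)&=\bigl(\delta'(t,\gamma)-B(\gamma,\gamma,k^I)\bigr)^+ .
\end{align*}
They are nondecreasing, and they are quasi-periodic by (b). For $s$ and $t$ in the same cell we have
\begin{equation}\label{eq:phi}
\Phi(t)-\Phi(s)\le\delta(s,t).
\end{equation}
Put $\Theta(z,z')=(\Phi(z')-\Phi(z))^++(\Phi'(z)-\Phi'(z'))^+$.

\begin{lemma}\label{lem:theta}
We have $\Theta\le B$ everywhere, and $B\le\Theta+2B^\flat$ at exceptional points.
\end{lemma}

\begin{proof}
By (d) we may assume that $z\le z'$, so that $\Theta=\Phi(z')-\Phi(z)$.

Suppose first that $z$ is marked. For each cell $I=[\gamma,\gamma^+]$ with $z\le\gamma<z'$, put $t=\min\{\gamma^+,z'\}$. Keep only the cells with $\Phi(t)>\Phi(\gamma)$. List the two points $(\gamma,\gamma,k^I)$ and $(t,t,k^I)$ of these cells from the bottom up. They form a chain $y_1\le y_2\le\cdots$. Let $x_0=(z,z',k)$ and $x_j=x_0\vee y_j$. By (a),
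\[
B(x_{j-1})+B(y_j)\ge B(x_{j-1}\wedge y_j)+B(x_j).
\]
Summing over $j$ and using $B\ge0$ gives
\[
B(x_0)\ge\sum_j\bigl(B(x_{j-1}\wedge y_j)-B(y_j)\bigr).
\]
The summand for $y_j=(\gamma,\gamma,k^I)$ is at least $-B(\gamma,\gamma,k^I)$. For $y_j=(t,t,k^I)$ we have $x_{j-1}\wedge y_j=(\gamma,t,k^I)$. The cell $I$ is free for $k^I$, so this summand equals $\delta(\gamma,t)$. Thus each kept cell contributes at least $\Phi(t)-\Phi(\gamma)$, and
\[
B(z,z',k)\ge\Phi(z')-\Phi(z).
\]
This last inequality also holds, trivially, for a marked $z>z'$.

Now let $z$ be unmarked. If the point is not exceptional, then Lemma~\ref{lem:exit}, \eqref{eq:phi} and the marked case give
\[
B(z,z',k)=\delta(z,s)+B(s,z',k)\ge\bigl(\Phi(s)-\Phi(z)\bigr)+\bigl(\Phi(z')-\Phi(s)\bigr)=\Theta .
\]
If it is exceptional, with cell $I=[\gamma,\gamma^+]$, then
\begin{equation}\label{eq:exc}
B(z,z',k)=\delta(z,z')+B(z',z',k),
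\end{equation}
and this is at least $\Theta$ by \eqref{eq:phi}. The first statement is proved.

For the second statement, the definition of $\Phi$ gives
\[
\Theta\ge\delta(z,z')-\bigl(B(\gamma,\gamma,k^I)-\delta(\gamma,z)\bigr)^+ .
\]
By \eqref{eq:dd}, we have $B(\gamma,\gamma,k^I)-\delta(\gamma,z)=B(z,z,k^I)-\delta'(\gamma,z)$. The cell $I$ is free for $k$, so (c) gives $g\cdot k\le g\cdot k^I$ and hence $B(z,z,k^I)\le B(z,z,k)$. Therefore $\delta(z,z')\le\Theta+B(z,z,k)$. Substitute this into \eqref{eq:exc} and apply Lemma~\ref{lem:flat}. \qed
\end{proof}

We can now prove Theorem 3.

\begin{proof}
Put $\sigma'=\lambda+\frac12(B^\flat+\Theta)$. By Lemmas~\ref{lem:flat} and~\ref{lem:theta}, we have $B^\flat+\Theta\le2B$ and $B\le2(B^\flat+\Theta)$ everywhere. These are the required inequalities.

It remains to express $\sigma'$. We use the codes of the coarse heights $a$ and $b$ as auxiliary variables. The function $\frac12\widehat B$ is an affine function plus the corridor $\frac12\widehat\sigma$, which is obtained by halving $\Lambda$. The function $\Theta$ is expressed by \eqref{eq:ramp}. With $X=(H+H')/2$ and $Y=\Lambda-X$, we have for admissible $a$ and $b$
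\begin{align*}
\chi(z,a)&=\tfrac12(G(z)-G(a))+(X(z)-X(\up a))^++(Y(\dn a)-Y(z))^+,\\
\chi'(b,z')&=\tfrac12(G(z')-G(b))+(X(\dn b)-X(z'))^++(Y(z')-Y(\up b))^+ .
\end{align*}
Admissibility of $a$ means that $\dn z\le\dn a$ and $\up a\le\up z$, and similarly for $b$.

Rounding to a marked height is nondecreasing and commutes with a shift by one period. So every code variable of a rounded height is a code variable of the unrounded height plus a constant. Hence the admissibility conditions are $O(K)$ difference constraints, and \eqref{eq:ramp} expresses $\chi$ and $\chi'$ by simple terms of size $O(K+r)$.

After the offsets are sorted modulo $K$, one sweep over a period finds the marked heights, the coarse corridor and the numbers $B(\gamma,\gamma,k^I)=G(\gamma)-g\cdot k^I$. Each coordinate of $k^I$ changes once during this sweep. So the construction takes $O(K+r\log r)$ operations. \qed
\end{proof}

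\end{document}
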